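# A Single Exchange Suffices for Exact Inference in Sequence Labeling SVMs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Training a structural SVM on label sequences requires maximizing an objective that couples a locally decomposable score with a global loss. Bauer, Görnitz, Biegler, Müller, and Kloft showed that, for margin and slack rescaling with a function of the Hamming loss, this can be done exactly in polynomial time. We prove their result by one exchange of prefixes, without auxiliary optimization problems, a recursion for optimal values, or an appeal to a known inference algorithm. The proof covers both rescalings, every order $\ell$ of the feature map, and every real function of the Hamming loss. For $T$ sites and $N$ labels the running time is $O(T^2N^{\ell+1})$, which is the original bound for $\ell=1$. We also show that the bound $O(T^2N^2\ell)$ originally stated for higher orders cannot hold.**

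***Index Terms*—Exact inference, label sequence learning, structural SVM, margin rescaling, slack rescaling, exchange argument.**

## I. Introduction

Predicting a sequence of labels is easy when the score of a sequence is a sum of local terms. Learning that score is harder, because maximum-margin training [2] repeatedly asks for the sequence that most violates a loss-dependent constraint. If the loss multiplies the score, as in *slack rescaling*, or depends nonlinearly on the number of errors, then all sites interact.

Bauer et al. [1] solved this *loss augmented inference* problem for functions of the Hamming loss. Their argument has two stages. It first computes the best score for each number of errors, and then optimizes over that number. This strategy is already described in [3]. It underlies the extensions to graphical models in [4], [5], and its first stage can also be obtained from counter-augmented Markov chains [6], [7] or from semiring lifting [8].

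In this paper, we show that the observation behind the second stage is enough for the whole proof. Once the number of errors is fixed, the objective is affine in the score, so only extreme scores matter. Applied to prefixes, this says directly that pruning an exhaustive search never loses all optimal solutions.

The ingredients are classical. Surviving prefixes go back to Viterbi decoding [9], and discarding dominated partial solutions is a standard form of dynamic programming [10], [11]. Our invariant, that some optimum extends a retained partial solution, is the familiar one from the analysis of greedy algorithms [12]. Our contribution is the short proof that results from using them on this problem.

Section II fixes the notation, and Section III contains the complete proof. Section IV compares it with earlier arguments, and Section V concludes. The appendices, on which the proof does not depend, recover the recursion of [1] and explain why its running time must be corrected for $\ell\geq2$.

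## II. Label Sequence Learning in Brief

### A. Scores and Errors

Let $\Sigma=\{1,\dots,N\}$. Fix an input $x$, its true label sequence $y\in\Sigma^T$, and a weight vector $w$. A *word* is a sequence of at most $T$ labels, and $uv$ denotes concatenation. We write
$$\pi_i^\ell(u)=(u_{\max\{1,i-\ell\}},\dots,u_i),$$
where we may assume $0\leq\ell<T$.

**Definition 1** (Decomposability [1])**.** *A joint feature map $\Psi$ is additively decomposable of order $\ell$ if there are maps $\psi_i$ with $\Psi(x,z)=\sum_{i=1}^T\psi_i(x,\pi_i^\ell(z))$ for all $x$ and all $z\in\Sigma^T$.*

For such a map put $g_i(s)=\langle w,\psi_i(x,s)\rangle$. The *score* and the *number of errors* of a word $u$ of length $t$ are
$$F(u)=\sum_{i=1}^t g_i(\pi_i^\ell(u)),\qquad D(u)=\sum_{i=1}^t\mathbb 1_{[u_i\neq y_i]}. \tag{1}$$
For $z\in\Sigma^T$ we have $F(z)=\langle w,\Psi(x,z)\rangle$, and $D(z)$ is the Hamming loss.

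### B. Margin and Slack Rescaling

Given any $h:\mathbb R\to\mathbb R$, the two inference problems ask for a maximizer $z\in\Sigma^T$ of
$$F(z)-F(y)+h(D(z))\qquad\text{(margin rescaling)}, \tag{2}$$
$$\bigl(1+F(z)-F(y)\bigr)\cdot h(D(z))\qquad\text{(slack rescaling)}. \tag{3}$$
As in [1], the tables $g_i$ are the input, together with $y$ and the values $h(0),\dots,h(T)$. Arithmetic operations, comparisons, and table accesses have unit cost.

## III. Loss Augmented Inference

### A. Pruned Search

We consider all objectives of the form
$$H(z)=a(D(z))\,F(z)+b(D(z)),\qquad z\in\Sigma^T, \tag{4}$$
where $a,b:\{0,\dots,T\}\to\mathbb R$ are arbitrary.

**Definition 2** (Type)**.** *The type of a word consists of its number of errors and its last $\ell$ labels (all of its labels, if it has fewer).*

We grow words from left to right and retain at most two of each type.

---

**Algorithm 1** (Pruned Search)

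**Input:** the tables $g_1,\dots,g_T$, the sequence $y$, and the functions $a,b$

1. $P_0\leftarrow\{\text{empty word}\}$
2. **for** $t=1$ **to** $T$ **do**
3. &emsp; $C_t\leftarrow\{uj : u\in P_{t-1},\ j\in\Sigma\}$
4. &emsp; form $P_t$ by keeping, for each type occurring in $C_t$, one word of highest and one of lowest score
5. **end for**
6. **return** a word of $P_T$ with the largest value of $H$

---

Ties may be broken in any way.

**Theorem 1.** *Algorithm 1 returns a maximizer of $H$ over $\Sigma^T$ in $O(T^2N^{\ell+1})$ time.*

*Proof:* For correctness it suffices to show that, for every $t$, some maximizer has a prefix in $P_t$. This is clear for $t=0$. If it holds for $t-1$, then some maximizer has the form $uv$ with $u\in C_t$. Let $u'$ range over the words in $C_t$ of the same type as $u$. These have equally many errors, and the terms $g_i$ with $i>t$ read only their common last labels and $v$. Hence
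$$D(u'v)=D(uv),\qquad F(u'v)=F(u')+\bigl(F(uv)-F(u)\bigr). \tag{5}$$
By (4), $H(u'v)$ is therefore an affine function of $F(u')$, so its maximum is attained at one of the words $u'$ kept in line 4. For that word $H(u'v)\geq H(uv)$, so $u'v$ is a maximizer with a prefix in $P_t$.

For the running time, store a word as its score, its type, its last label, and a pointer to the word it extends. Encode the last $\ell$ labels as an integer in base $N$. Appending a label then takes constant time, as does comparing the result with the two current extremes in an array indexed by type. Each round has at most $(T+1)N^\ell$ types, hence at most $2(T+1)N^{\ell+1}$ candidates. The $T$ rounds take $O(T^2N^{\ell+1})$ time, which also covers scanning $P_T$ and writing out the answer. □

**Example 1.** *Let $\ell=1$, $N=3$, and $y=(1,\dots,1)$. Suppose that the words $211$, $121$, $131$, $311$, which share a type, have scores $4,2,0,-1$. After any common continuation they have the same number $k$ of errors, and their scores have been shifted by the same amount. The word $211$ is best if $a(k)\geq0$, and $311$ is best if $a(k)\leq0$. The other two can thus be discarded before $k$ is known.*

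### B. The Two Rescalings

We now obtain the main result of [1], stated there as Proposition 1, with the corrected dependence on $\ell$.

**Proposition 1.** *Let $h:\mathbb R\to\mathbb R$ be arbitrary, and let $\Psi$ be additively decomposable of order $\ell$. Each of the objectives (2), (3), $F+h(D)$, and $F\cdot h(D)$ can be maximized exactly in $O(T^2N^{\ell+1})$ time. This is $O(T^2N^2)$ for $\ell=1$, and it is polynomial in the input size even when $\ell$ is not fixed.*

*Proof:* Apply Theorem 1 with $(a,b)$ equal to
$$(1,\ h-F(y)),\qquad (h,\ (1-F(y))h),\qquad (1,\ h),\qquad (h,\ 0),$$
respectively. The time is polynomial because the input contains the $T$ labels of $y$ and the $N^{\ell+1}$ entries of $g_T$. □

**Remark 1.** *The exchange (5) preserves $D$. For $N\geq 2$, restricting line 6 to words with $D\geq1$ therefore gives the maximum over $z\neq y$. The proof also applies to $H=\varphi(F,D)$ whenever each $\varphi(\cdot,k)$ is quasi-convex, since such a function attains its maximum over a finite set of reals at the smallest or the largest element.*

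## IV. Comparison with Earlier Proofs

### A. The Original Argument

The proof in [1] introduces an optimal value $L(t,j,k)$ for every length, last label, and number of errors. It verifies a recursion in four cases, relates the final values to the objective, and reconstructs a solution while updating an error counter. Slack rescaling is handled by enlarging the feature map, and higher orders by a second recursion. In Section III all of this is replaced by (5) and the choice of $a$ and $b$.

### B. Later Arguments

The closest later work is that of Bauer and Nakajima [5], which treats more general graphs and statistics and already gives the bound $O(T^2N^{\ell+1})$ in our setting. It introduces variables for the partial error counts, and then either invokes junction tree inference or establishes a modified message passing scheme. Its objective must be non-decreasing in the score, which for (3) means $h\geq0$. A second, minimizing pass would remove that restriction.

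The shortest earlier route known to us is the product construction behind [5]–[7], specialized to our problem. Written out in full, it has four steps:

1. Build a layered graph of types, and match its paths with label sequences so that scores and error counts are preserved.
2. Prove that the Viterbi recursion gives the extreme path weights at every vertex.
3. Recover paths that attain these weights.
4. Show that an optimum is among these paths, since the objective is affine in the score for a fixed error count.

Our proof uses the same types, but runs the argument of step 4 at every length. Steps 1–3 are then unnecessary. In particular, we never have to show that a retained word is extreme among *all* words of its type. It is compared only with the current candidates, among which it is extreme by construction.

This also distinguishes the proof from the general dominance argument of [11, Proposition 1], its nearest relative in method. That argument shows that every state of the unpruned search is dominated by a retained one, and passes to the original objective afterwards. We follow a single optimum of the original objective throughout.

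## V. Conclusion and Discussion

Exact loss augmented inference for Hamming-type losses follows from one fact: within a type, the prefix of an optimal sequence can be exchanged for a retained prefix of extreme score. The correctness proof takes one paragraph and uses no outside result. It needs no case distinction for the rescaling, the order, the sign of $h$, or unattainable error counts.

The gain lies in the proof. The algorithm remains a Viterbi-type dynamic program, and its running time is not new. The one part of [1, Proposition 1] that we do not prove is the bound $O(T^2N^2\ell)$ for $\ell\geq2$, which Appendix B refutes.

## Appendix A. The First-Order Recursion

For completeness we derive [1, Theorem 1]. Let $\ell=1$. For any integer $k$, let $L(t,j,k)$ be the highest score of a word of length $t$ with last label $j$ and $k$ errors, where $\max\emptyset=-\infty$.

Let $t\geq2$ and $k'=k-\mathbb 1_{[j\neq y_t]}$. The words in question are exactly the words $uj$ with $u\in\Sigma^{t-1}$ and $D(u)=k'$. Grouping them by the last label $i$ of $u$ gives
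$$L(t,j,k)=\max_{i\in\Sigma}\ \bigl\{L(t-1,i,k')+g_t(i,j)\bigr\}. \tag{6}$$

The four cases in [1] are instances of (6):

- The first and third are (6) with $k'=k-1$ and $k'=k$, respectively.
- In the second, $j\neq y_t$ and $k=1$. Then $u=(y_1,\dots,y_{t-1})$ is forced, and the value is $F(u)+g_t(y_{t-1},j)$.
- In the fourth, $k'\notin\{0,\dots,t-1\}$, and the value is $-\infty$. □

## Appendix B. Supplements on Higher Orders

**Proposition 2.** *Let $N\geq2$, $T>\ell$, and $h(k)=k$. A deterministic algorithm that maximizes (2) for all tables of order $\ell$ must, on some input, read at least*
$$(T-\ell)\bigl((N-1)^{\ell+1}-1\bigr)$$
*table entries. The same holds for (3).*

*Proof:* Every family of tables arises from a decomposable feature map, by taking $w=1$ and $\psi_i=g_i$. Run the algorithm with $y=(1,\dots,1)$ and all entries zero, and let $z$ be its output.

There are $(T-\ell)(N-1)^{\ell+1}$ entries $g_t(s)$ with $t>\ell$ and $s\in\{2,\dots,N\}^{\ell+1}$. At most $T-\ell$ of them occur in $F(z)$, and none occurs in $F(y)$. If the algorithm reads fewer entries than claimed, one of them is neither read nor used in $F(z)$. Change that entry to $1$.

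The algorithm still returns $z$, whose objective value is $D(z)\leq T$. However, a sequence in $\{2,\dots,N\}^T$ that uses the changed entry has value $T+1$ in (2) and $2T$ in (3), a contradiction. □

For any fixed $\ell\geq2$ and $T=\ell+1$, this lower bound grows like $N^{\ell+1}$, which rules out $O(T^2N^2\ell)$. The higher-order recursion of [1, Theorem 2] fails because it keeps one prefix per last label and error count, although later terms depend on earlier labels too.

**Example 2.** *Let $\ell=2$, $T=N=3$, and $y=(1,1,1)$. Set $g_1(2)=1$ and $g_3(3,1,1)=2$, with all other entries zero. The best words of length two with one error and last label $1,2,3$ are $21$, $12$, $13$. Appending the label $1$ gives scores $1,0,0$, so the recursion of [1, Theorem 2] yields $L(3,1,1)=1$. The true value is $2$, attained by $311$.*
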